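# On the Minimax Sample Complexity of Bilevel Reinforcement Learning in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing sample complexity bounds for bilevel reinforcement learning (BRL) in continuous spaces rely on a curvature condition for the policy class and on an accurate critic. We determine the minimax exponent of KL-regularized BRL without either assumption, for a learner that can only run episodes. States lie in $[0,1]^D$, the dynamics are $\alpha$-Hölder in the current state and satisfy a coverage condition, and the action space is arbitrary. If feedback is available only on executed trajectories, an $\epsilon$-stationary reward costs $\epsilon^{-\max\{1,D/(2\alpha)\}+o(1)}$ samples. If the upper-level loss is known, or can be queried on hypothetical trajectories, it costs $\epsilon^{-\max\{1,D/(4\alpha)\}+o(1)}$. Solving the lower-level problem once to accuracy $\epsilon$ already costs $\Omega(\epsilon^{-1-D/(2\alpha)})$. The bilevel problem is therefore statistically easier than its own inner loop. Our algorithm keeps the lower-level estimates noisy and removes their bias.

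## 1 Introduction

In bilevel reinforcement learning, a designer chooses a reward, an agent responds with an optimal policy, and the designer is charged for the resulting behavior. The formulation underlies recent work on reward design and learning from human feedback [4–7]. Gaur et al. [1] gave the first sample complexity bound for continuous state-action spaces. It is $\tilde O(\epsilon^{-3})$ under a Polyak–Łojasiewicz (PL) condition, with an error floor set by the critic. Two later papers reach $\tilde O(\epsilon^{-2})$ under other conditions on the actor and critic [2, 3].

These bounds do not say what a continuous state space costs, because that cost is absorbed into the curvature constant, the critic's approximation error or the number of features. All three methods also learn the agent's response accurately in order to differentiate through it. We ask how many samples BRL needs when only the environment is restricted, and whether learning the response is part of the price.

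**Key challenges and our approach.** The agent's response depends nonlinearly on the expected outcomes of all actions at a state. In a continuous space the learner sees each state once and tries one action there, so it must borrow data from nearby states. Large neighborhoods create approximation error. Small neighborhoods create noise, which the nonlinearity turns into bias.

We use very small neighborhoods, with only polylogarithmically many episodes in each. Products of independent regressions remove the bias caused by noise. The one transition observed at the state itself cancels the approximation error to first order. The remaining noise is large at each state, but it is independent across neighborhoods and is averaged out by the next transition.

Our contributions are as follows.

- **Upper bounds without an error floor.** One data set, collected without knowing the reward, determines the hyperobjective and its gradient uniformly. It yields both a stationary point and an approximate global minimizer. The rate is $\tilde O(\epsilon^{-1})$ for smooth enough dynamics and never depends on the action space (Theorem 1).
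- **Matching lower bounds.** The exponents are optimal among all adaptive learners. In particular, hypothetical feedback halves the effective dimension (Theorem 2).
- **Separation from the lower level.** For every $D$ and $\alpha$, any method that solves the lower level to accuracy $\epsilon$ is polynomially suboptimal (Theorem 3).

## 2 Related Works

**Table 1.** Sample complexity of continuous-state BRL for squared gradient norm $\epsilon$. The assumptions are not nested. Earlier work treats parameterized policies. We treat the unrestricted optimal response and a fixed number of reward parameters.

| Reference | Main conditions | Error floor | Upper bound | Matching lower bound |
|---|---|---|---|---|
| [1] | PL, approximate critic | yes | $\tilde O(\epsilon^{-3})$ | no |
| [2] | PL, approximate actor and critic | yes | $\tilde O(\epsilon^{-2})$ | no |
| [3] | local curvature, exact critic features, finite actions | no | $\tilde O(\epsilon^{-2})$ | no |
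| This work, executed feedback | smoothness, coverage | no | $\tilde O(\epsilon^{-\max\{1,D/(2\alpha)\}})$ | in the exponent |
| This work, hypothetical feedback | smoothness, coverage | no | $\tilde O(\epsilon^{-\max\{1,D/(4\alpha)\}})$ | in the exponent |

**Bilevel optimization** with first-order stochastic oracles now has tight bounds when the lower level is strongly convex [8, 9]. Those lower bounds concern high-dimensional problems and gradient samples that cannot be reused, so they do not apply to environment transitions. Our use of high-order finite differences follows [9, 10].

**Reinforcement learning in continuous spaces** has been studied under smoothness conditions like ours [11]. If the simulator can be reset to any state, regularized values can be estimated at a cost independent of the state space [12, 13]. Meunier et al. [13] use an unbiased soft Bellman backup for this purpose. Our backup has the same aim but works without resets. Kong et al. [14] showed that in linear contextual bandits the optimal value can be easier to estimate than the optimal policy.

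**Functional estimation** supplies several of our tools. The threshold $\alpha=D/4$ is classical for integral functionals [15]. For bilinear functionals of regression functions, undersmoothing, separate samples and the rate $n^{-2\alpha/D}$ under a rough design appear in Robins et al. [16] and Newey and Robins [17]. These are the closest statistical antecedents. Unbiased estimation of power series by independent products is also old [18], and our lower bound uses moment matching in the manner of [19, 20]. The new step is to carry such estimates through an infinite-horizon nonlinear fixed point at only logarithmic cost.

## 3 Problem Formulation

**Markov decision process (MDP).** The state space is $\mathcal S=[0,1]^D$. The action space $\mathcal A$ is a standard Borel space with a reference distribution $\mu$. The initial law is $\nu$, the transition kernel is $P$, and we write $Pf(s,a)=\int f(s')P(ds'|s,a)$. Given a bounded reward $r$, a discount $\gamma\in(0,1)$ and $\beta>0$, the agent maximizes

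$$J(r,\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t)-\beta\log\frac{d\pi(\cdot|s_t)}{d\mu}(a_t)\Big).$$

A state-dependent reference policy with bounded log-density relative to $\mu$ can be absorbed into $r$. For bounded $q:\mathcal A\to\mathbb R$, put

$$F_s(q)=\beta\log\int e^{(r(s,a)+\gamma q(a))/\beta}\mu(da),\qquad w_s(q)(a)=e^{(r(s,a)+\gamma q(a)-F_s(q))/\beta}.\tag{1}$$

The optimal value $V$ is the unique bounded solution of the soft Bellman equation, and it determines the optimal policy (see [13]):

$$V(s)=F_s(PV(s,\cdot)),\qquad \pi_r(da|s)=w_s(PV(s,\cdot))(a)\,\mu(da).\tag{2}$$

**Bilevel reinforcement learning.** A segment consists of the first $H$ state-action pairs of an episode. Let $z$ be a tuple of $I$ independent segments generated by $\pi_r$, and let $y$ be feedback drawn from an arbitrary law given $z$. For a loss $\ell$, define $G(r,\ell)=\mathbb E\,\ell(z,y)$. The problem is

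$$\min_{\phi\in\Theta}\ \Phi(\phi):=G(r_\phi,\ell_\phi),\qquad\Theta=[-1,1]^d.\tag{3}$$

The preference objectives of [1–4] have this form with $I=2$. Let $\nabla_\Theta\Phi(\phi)=\phi-\mathrm{Proj}_\Theta(\phi-\nabla\Phi(\phi))$, which equals $\nabla\Phi(\phi)$ when the projection is inactive. We consider two goals:

$$\text{(S)}\quad\mathbb E\|\nabla_\Theta\Phi(\hat\phi)\|^2\le\epsilon,\qquad\qquad\text{(G)}\quad\mathbb E\,\Phi(\hat\phi)-\min_\Theta\Phi\le\sqrt\epsilon.$$

**Sampling.** The learner knows $r_\phi$, $\ell_\phi$, $\mu$ and the constants of the problem. It does not know $\nu$, $P$ or the feedback law. It may start an episode, act and stop at will, but it cannot return to a state. Each initial state, transition and feedback value counts as one sample. Feedback values are independent given the queried tuples. We index two feedback models by $j$.

- **Executed feedback ($j=1$).** Only segments that were actually run may be submitted.
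- **Hypothetical feedback ($j=2$).** Any tuple may be submitted. This includes every problem in which the loss is a known function of $z$.

**Existing approaches and limitations.** The analyses in [1–3] bound the hypergradient error by the error of a learned policy. They therefore ask for a lower-level optimality gap of order $\epsilon$ or smaller. Theorem 3 shows that this requirement costs more than the bilevel problem does.

## 4 Proposed Approach

Let $M\ge4$ be the constant in the assumptions of Section 5. We construct an estimate $\hat G(r,\ell)$ for any $r$ and $\ell$ bounded by $2M$. Partition $\mathcal S$ into $K$ equal cubes, called cells, and set

$$m=\lceil C_1\log K\rceil,\qquad B=\frac{2M}{1-\gamma}+2,\qquad\kappa=\frac{2B}{\beta},$$

where $C_1$ is a large constant. Then $|V|\le B-2$, and $|r+\gamma q|\le B$ whenever $|q|\le B$.

**Local regression.** A *batch* for a cell and an action $a$ consists of $m$ independent episodes that are conditioned to start in the cell and whose first action is $a$. Call their initial states $X_1,\dots,X_m$. Let $\mathbf p$ be a basis of the polynomials of degree less than $\alpha$, orthonormal for the uniform distribution on the cell. With $\hat\Sigma=\frac1m\sum_i\mathbf p(X_i)\mathbf p(X_i)^\top$ and $s$ in the cell, define

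$$\omega_i(s)=\tfrac1m\,\mathbf p(s)^\top\hat\Sigma^{-1}\mathbf p(X_i),\qquad\mathrm{Reg}[Y](s,a)=\sum_{i=1}^m\omega_i(s)Y_i.\tag{4}$$

Here $Y_i$ is a target computed from episode $i$. If $\hat\Sigma$ has an eigenvalue below $1/(2M^2)$, all weights are set to zero.

Each occurrence of an estimator in the formulas below has its own batches and action draws. These are drawn once per cell and layer, and are shared by all arguments whose current state lies in that cell.

**Removing the bias of the nonlinearity.** For an action $a$, let $\hat q_1,\dots,\hat q_m$ be independent copies of $\mathrm{Reg}[Y](s,a)$, each clipped to $[-B,B]$. Let $a_1,\dots,a_m$ be independent draws from $\mu$. Define

$$\hat E(s,a)=\sum_{k=0}^m\frac1{k!}\prod_{i=1}^k\frac{r(s,a)+\gamma\hat q_i+B}{\beta},\qquad\Pi_k(s)=\prod_{i=1}^k\big(1-e^{-\kappa}\hat E(s,a_i)\big),$$

$$\hat F[Y](s)=B-\beta\sum_{k=1}^m\frac{\Pi_k(s)}k,\qquad\hat w[Y](s,a)=e^{-\kappa}\hat E(s,a)\sum_{k=0}^m\Pi_k(s).\tag{5}$$

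These are the power series of the exponential, the logarithm and the reciprocal, with each power replaced by a product of independent factors.

**Lower-level layers.** For $t=0,\dots,m$, draw one probe action from $\mu$ for each cell, and let $b_t(s)$ be the probe of the cell containing $s$. Start from $f_0=W_0=0$. An episode of layer $t+1$ makes its first transition to some $s'$, plays $b_t(s')$ and reaches $s''$. It supplies the targets $W_t(s',s'')$ and $f_t(s')$. With $b=b_{t+1}(s)$, set

$$f_{t+1}(s)=\hat F[W_t](s),\qquad W_{t+1}(s,s^+)=f_{t+1}(s)+\gamma\,\hat w[W_t](s,b)\big(f_t(s^+)-\mathrm{Reg}[f_t](s,b)\big).\tag{6}$$

The argument $s^+$ will always be an actual successor of $(s,b)$. The correction uses $f_t$ rather than $W_t$, which prevents importance weights from accumulating across layers.

**Upper-level layers.** Regard a tuple as a single sequence of $N=IH$ steps. For $h=0,\dots,N-1$, draw two actions $A_h(s),A'_h(s)$ from $\mu$ for each cell.

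An *$h$-path* $\tau$ from $s$ plays $A_h(s)$ and records the successor $s^+$. It continues with an $(h+1)$-path $\tau^+$. This continuation starts from $s^+$, unless $H$ divides $h+1$, in which case it starts a new episode. An $N$-path is empty.

Let $\Psi_N(z,\tau)=\bar\ell(z):=\mathbb E[\ell(z,y)\mid z]$. For a history $z$ of length $h$ and an $h$-path $\tau$ from $s$, write $A=A_h(s)$ and $A'=A'_h(s)$, and define

$$\Psi_h(z,\tau)=\hat w[W_m](s,A)\Big(\Psi_{h+1}((z,s,A),\tau^+)+\mathbf 1_{\{j=2\}}\,\Xi_h\Big),\tag{7}$$

$$\Xi_h=\frac\gamma\beta\big(f_m(s^+)-\mathrm{Reg}[f_m](s,A)\big)\big(Y_h(z,s,A)-\hat w[W_m](s,A')\,Y_h(z,s,A')\big).$$

Here $Y_h(z,s,a)=m\,\omega_1(s)\,\Psi_{h+1}((z,s,a),\tau_1^+)$. It comes from a batch with first action $a$, whose first episode is continued as above by an $(h+1)$-path $\tau_1^+$.

The quantity $\Psi_0(\emptyset,\tau)$ is a linear combination of at most $3^N$ values of $\bar\ell$. We replace each value by $\ell(z,y)$ with fresh feedback $y$. The estimate $\hat G(r,\ell)$ is the average of the result over $K$ fresh $0$-paths started from $\nu$. When $j=1$, only executed segments are submitted.

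**Algorithm development.** Neither the episodes nor the submitted tuples depend on $r$ or $\ell$, so the same data give derivatives. Let $\rho$ be the constant of Lemma 6, let $\sigma=\rho/(2m)$, and put $\hat\varphi_i(t)=\hat G(r_\phi+t\,\partial_ir_\phi,\ \ell_\phi+t\,\partial_i\ell_\phi)$. Define

$$\hat\nabla_i(\phi)=\frac1\sigma\sum_{k=1}^m\frac{(-1)^{k+1}(m!)^2}{k\,(m-k)!\,(m+k)!}\big(\hat\varphi_i(k\sigma)-\hat\varphi_i(-k\sigma)\big).\tag{8}$$

We evaluate $\hat\nabla(\phi)$ and $\hat\Phi(\phi)=\hat G(r_\phi,\ell_\phi)$ after rounding $\phi$ to a grid of mesh $1/K$.

**Algorithm 1: bilevel RL with debiased local backups.** The inputs are $K$, a tolerance $\Delta$ and a smoothness bound $L\ge1$ for $\Phi$.

1. Draw all the actions used in (5)–(7).
2. Start episodes from $\nu$. Assign each to the next unfilled place in a batch of its cell, and discard it if there is none. Then collect the $K$ final paths and the feedback.
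3. Let $\phi$ minimize $\hat\Phi$. For goal (S) alone, any starting point may be used.
4. Compute $\phi^+=\mathrm{Proj}_\Theta(\phi-\hat\nabla(\phi)/L)$. If $L\|\phi^+-\phi\|\le4\Delta$, return $\phi$. Otherwise set $\phi=\phi^+$ and repeat this step.

## 5 Theoretical Analysis

The $\alpha$-Hölder norm of a function is the least number that bounds its derivatives up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder constants of its derivatives of order $k$.

**Assumption 1 (smooth dynamics).** For every action $a$ and every measurable $f$ with $|f|\le1$, the function $Pf(\cdot,a)$ has $\alpha$-Hölder norm at most $M$.

An example is $s'=T(s,a)+\text{Gaussian noise}$, taken modulo 1, with $T(\cdot,a)$ uniformly $\alpha$-Hölder. No regularity in the action is required.

**Assumption 2 (coverage).** The density of $\nu$ lies in $[1/M,M]$, and every $P(\cdot|s,a)$ has a density bounded by $M$.

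This assumption separates estimation from exploration. The densities need not be continuous.

**Assumption 3 (reward and loss).** The measurable functions $r_\phi$ and $\ell_\phi$, and their first two derivatives in $\phi$, are bounded by $M$.

The reward, the loss and the feedback law may be discontinuous in states and actions.

Throughout, $C$ and $c$ are positive constants that depend only on $D,\alpha,\beta,\gamma,M,I,H$ and $d$. The accuracy $\epsilon$ is sufficiently small, and $\tilde O$ hides such constants and logarithmic factors.

**Main results.** Define

$$\theta_j=\max\Big\{1,\frac{D}{2j\alpha}\Big\},\qquad j\in\{1,2\}.$$

**Theorem 1.** *Under Assumptions 1–3 and feedback model $j$, Algorithm 1 with suitable inputs achieves both (S) and (G) using $\tilde O(\epsilon^{-\theta_j})$ samples.*

**Theorem 2.** *Consider any learner in feedback model $j$ that uses at most $n$ samples. Suppose it achieves (S) on every two-action instance satisfying Assumptions 1–3, or achieves (G) on every such instance. Then*

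$$n\ge c\,\max\Big\{\epsilon^{-1},\ \epsilon^{-D/(2j\alpha)}\,e^{-C\sqrt{\log(1/\epsilon)}}\Big\}.$$

Thus the minimax exponent is exactly $\theta_j$. When $\theta_j=1$, the bounds match up to logarithms.

**Theorem 3.** *There is a fixed, known reward $r$ with the following property. Any learner that outputs a policy with $\mathbb E[J(r,\pi_r)-J(r,\hat\pi)]\le\epsilon$, on every two-action MDP satisfying Assumptions 1 and 2, needs at least $c\,\epsilon^{-1-D/(2\alpha)}$ samples.*

For example, take Lipschitz dynamics in four dimensions. A stationary reward costs $\tilde\Theta(\epsilon^{-1})$ samples with hypothetical feedback and $\epsilon^{-2+o(1)}$ with executed feedback. One inner solve costs $\Omega(\epsilon^{-3})$.

When $D>2\alpha$, even an inner solve to accuracy $\sqrt\epsilon$ costs polynomially more than $\epsilon^{-\theta_2}$. With hypothetical feedback, the separation then persists when both levels are measured by the same optimality gap.

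### 5.1 Proof sketch of Theorem 1

Set

$$p=\lceil(d+3)\log K\rceil,\qquad\delta=K^{-\min\{\alpha/D,\,1/2\}},\qquad\eta=\sqrt{p/K}.$$

For a random function $u$, let $\|u\|_*=\sup_x(\mathbb E|u(x)|^p)^{1/p}$. For a signed measure $\lambda$, let $\|\lambda\|_{\rm TV}=\sup_{|f|\le1}|\int f\,d\lambda|$.

**Averaging the noise.** A Bellman backup sees the previous value estimate only through integrals against bounded densities. The next lemma says that such integrals essentially see only its conditional mean.

**Lemma 1.** *Let $u$ be a random function on $\mathcal S$, bounded by a constant, whose restrictions to the cells are independent given a $\sigma$-field $\mathcal F$. Let $U$ be a fixed bounded function, and let $\lambda$ be a fixed signed measure with density bounded by a constant. Then*

$$\Big\|\int(u-U)\,d\lambda\Big\|_{L^p}\le\|\lambda\|_{\rm TV}\,\big\|\mathbb E[u\mid\mathcal F]-U\big\|_*+C\eta.$$

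**Contracting the bias.** In expectation, local regression replaces $P$ by a signed kernel $\bar P$ at distance $O(\delta)$. The series (5) apply the nonlinearity to this expectation almost exactly. The correction in (6) supplies the linear term in $P-\bar P$. The bias $e_t$ of layer $t$ then satisfies

$$e_{t+1}\le\tfrac{1+\gamma}2\,e_t+C(\delta^2+\eta).$$

**Passing to the upper level.** The policy along a segment also has a first-order error, and the term $\Xi_h$ cancels it. This term needs the loss of alternative continuations from the same state, which is where hypothetical feedback enters. The resulting error in $G$ is $C(\delta^j+\eta)$. Since $G$ is analytic in the reward, differentiation costs only logarithmic factors.

## 6 Finite State Spaces: A Special Case

The method also applies to finite state spaces. There the number of states and the inverse accuracy enter additively.

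**Corollary 1.** *Suppose there are $S$ states, with $1/(MS)\le\nu(s)\le M/S$ and $P(s'|s,a)\le M/S$, and let Assumption 3 hold. For any action space, $\tilde O(S+\epsilon^{-1})$ samples with executed feedback achieve (S) and (G). If $4$ divides $S$, learning an $\epsilon$-optimal lower-level policy in this class requires $\Omega(S/\epsilon)$ samples.*

## 7 Conclusion

We determined the minimax sample exponent of regularized BRL for smooth dynamics observed through episodes, in both feedback models. It depends on the state dimension only through $D/\alpha$, and it is always smaller than the exponent of the lower-level problem.

The constants in our upper bound are exponential in $1/(\beta(1-\gamma))$ and in $IH$, and goal (G) uses a grid search over $\Theta$. It remains open to remove Assumption 2, to treat restricted policy classes, and to close the subpolynomial gap when $\theta_j>1$.

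## A Proof of Lemma 1

Write $\bar u=\mathbb E[u\mid\mathcal F]$. Minkowski's integral inequality bounds the $L^p$ norm of $\int(\bar u-U)\,d\lambda$ by $\|\lambda\|_{\rm TV}\|\bar u-U\|_*$.

The integral $\int(u-\bar u)\,d\lambda$ is a sum of $K$ terms, one for each cell. Given $\mathcal F$, these terms are independent, centered and bounded by $C/K$. By Hoeffding's inequality, their sum has $L^p$ norm at most $C\sqrt{p/K}$. ∎

## B Proof of Theorem 1

We use Lemmas 5 and 6 of Appendix C, and take $K$ large.

**Sample count.** Each $\hat F$ or $\hat w$ uses $O(m^2)$ batches, and there are $m+N$ layers. Each cell therefore requests $O(m^4)$ episodes, each followed by $O(N)$ steps.

A cell has probability at least $1/(MK)$. By a Chernoff bound, $CKm^4$ initial states fill all requests with probability at least $1-1/K$. We stop at this budget and return an arbitrary point if requests remain. Feedback uses at most $3^NK$ further samples.

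For the analysis, imagine continuing until all requests are filled. Given the actions drawn in step 1, the assigned episodes are then independent and have the required conditional laws.

**Uniform estimation.** The estimates $\hat\Phi$ and $\hat\nabla$ on the grid involve at most $K^{d+2}$ fixed pairs $(r,\ell)$, all bounded by $2M$. By Lemma 5 and Markov's inequality, each estimate has error at most $C(\delta^j+\eta)$, except with probability $e^{-p}\le K^{-d-3}$. All are accurate with probability at least $1-1/K$.

Fix a grid point and let $\varphi_i$ be the function of Lemma 6, so that $\varphi_i'(0)=\partial_i\Phi(\phi)$. Formula (8) is the central difference rule on $2m+1$ nodes, which is exact for polynomials of degree at most $2m$. Its coefficients have absolute sum at most $2m/\sigma\le Cm^2$.

By Cauchy's estimates, $\varphi_i$ is within $C4^{-m}\le C/K$ of its Taylor polynomial of degree $2m$ on $[-\rho/2,\rho/2]$. Since $\Phi$ and $\nabla\Phi$ are Lipschitz, rounding adds at most $C/K$. Hence

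$$\sup_{\phi\in\Theta}\max\big\{|\hat\Phi(\phi)-\Phi(\phi)|,\ \|\hat\nabla(\phi)-\nabla\Phi(\phi)\|\big\}\le\Delta:=C(\log K)^3K^{-1/(2\theta_j)}.\tag{9}$$

**Optimization.** Suppose (9) holds. Step 3 gives a point whose value is within $2\Delta$ of the minimum.

In step 4, write $v=\phi^+-\phi$. The projection inequality gives $\langle\hat\nabla(\phi),v\rangle\le-L\|v\|^2$. If the algorithm does not stop, then

$$\Phi(\phi^+)-\Phi(\phi)\le-\tfrac L2\|v\|^2+\Delta\|v\|\le-4\Delta^2/L.$$

Thus $\Phi$ decreases, and the algorithm stops within $C/\Delta^2$ steps. We impose this number as a cap. At the output,

$$\|\nabla_\Theta\Phi(\phi)\|\le\|\phi-\mathrm{Proj}_\Theta(\phi-\hat\nabla(\phi))\|+\Delta\le L\|v\|+\Delta\le5\Delta.$$

The middle inequality holds coordinatewise, because $\Theta$ is a box and $L\ge1$.

Choose $K=\tilde O(\epsilon^{-\theta_j})$ so that $\Delta\le\sqrt\epsilon/10$. The failure probability is at most $2/K=o(\epsilon)$, and both error criteria are bounded. This proves (S) and (G) with $O(K\log^4K)$ samples. ∎

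## C Supplementary Lemmas for Theorem 1

Fix $r$ and $\ell$ bounded by $2M$. Define the deterministic signed kernel

$$\bar P(\cdot|s,a)=\mathbb E\sum_{i=1}^m\omega_i(s)P(\cdot|X_i,a).$$

If a target has conditional mean $g(s')$ given the first transition, its regression has mean $\bar Pg(s,a)$. The bounds on all targets below are independent of $m$, so the constant $C_1$ may be chosen after them.

**Lemma 2.** *The following hold.*

*(a) $|\omega_i(s)|\le C/m$.*

*(b) $\bar P(\cdot|s,a)$ has density bounded by $C$, and $\|(\bar P-P)(\cdot|s,a)\|_{\rm TV}\le C\delta$. The same is true with the constant kernel $\nu$ in place of $P$.*

*(c) For targets bounded by a constant, $\mathrm{Reg}[Y](s,a)$ differs from its mean by more than $1$ with probability at most $1/K$.*

*Proof.* By rescaling, $\|\mathbf p\|\le C$ on the cell. The eigenvalue threshold then gives (a), and the density bound in (b) follows.

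Assumption 2 gives $\Sigma:=\mathbb E\hat\Sigma\succeq M^{-2}\mathrm{Id}$. By Hoeffding's inequality applied entrywise, the threshold is met except with probability $Ce^{-cm}$. When it is met, the weights reproduce all polynomials of degree less than $\alpha$. For $|f|\le1$, Assumption 1 places $Pf(\cdot,a)$ within $CK^{-\alpha/D}$ of such a polynomial on the cell. Therefore

$$|\bar Pf-Pf|\le CK^{-\alpha/D}+Ce^{-cm}\le C\delta.$$

The argument for $\nu$ is identical.

For (c), the regression is a Lipschitz function of $\hat\Sigma$ and $\frac1m\sum_i\mathbf p(X_i)Y_i$ near their means. It is therefore within $1/4$ of $\mathbf p(s)^\top\Sigma^{-1}\mathbb E[\mathbf p(X_1)Y_1]$, except with probability $Ce^{-cm}$. Since the regression is bounded, its mean is within $1/2$ of the same number. ∎

**Lemma 3.** *Let $\tilde q(s,a)$ be the mean of the clipped regression used in (5). Then $|\hat F|\le B$ and $0\le\hat w\le e^\kappa$. Moreover,*

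$$|\mathbb E\hat F(s)-F_s(\tilde q(s,\cdot))|\le1/K,\qquad|\mathbb E\hat w(s,a)-w_s(\tilde q(s,\cdot))(a)|\le1/K.$$

*Proof.* Each factor in $\hat E$ lies in $[0,\kappa]$. Hence $1\le\hat E\le e^\kappa$ and $0\le\Pi_k\le(1-e^{-\kappa})^k$. Summing the series gives the stated ranges.

Put $x(a)=(r(s,a)+\gamma\tilde q(s,a)+B)/\beta$. By independence,

$$\mathbb E\hat E(s,a)=E_m(a):=\sum_{k\le m}\frac{x(a)^k}{k!},\qquad\mathbb E\Pi_k=(1-e^{-\kappa}Z)^k,\qquad Z=\int E_m\,d\mu\in[1,e^\kappa].$$

Up to tails of size $C(1-e^{-\kappa})^m$, the means of $\hat F$ and $\hat w$ are therefore $\beta\log Z-B$ and $E_m(a)/Z$. Replacing $E_m$ by $e^x$ costs at most $C\kappa^{m+1}/(m+1)!$ and gives the two expressions in (1). ∎

We record three facts about (1). Suppose $|q|,|q'|\le B$. Then $w_s(q)$ is a probability density bounded by $e^\kappa$, and the derivative of $F_s$ at $q$ in direction $e$ is $\gamma\int w_s(q)\,e\,d\mu$. The mean value theorem and Jensen's inequality give

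$$|F_s(q)-F_s(q')|^p\le\gamma^pe^\kappa\int|q-q'|^p\,d\mu.\tag{10}$$

Differentiating $w_s$ gives

$$|w_s(q)(a)-w_s(q')(a)|\le C|q-q'|(a)+C\int|q-q'|\,d\mu.\tag{11}$$

Finally, the second derivatives of $F_s$ and $w_s$ are bounded by $C$ in the supremum norm.

**Lemma 4.** *Let $\bar q=\bar PV$. Let $\tilde q_t$ be the mean of a clipped regression with target $W_t$, conditional on layers $0,\dots,t$. Then*

$$\|\tilde q_m-\bar q\|_*+\|(P-\bar P)(f_m-V)\|_*\le C(\delta^2+\eta).$$

*Proof.* Let $\mathcal F_t$ be generated by the actions and episodes of layers $0,\dots,t$, and let $\mathcal F_{-1}$ be trivial. Lemmas 2(a) and 3 give $|f_t|\le B$ and $|W_t|\le C$, uniformly in $t$ and $m$. Define

$$g_t(s)=\int W_t(s,s^+)\,P(ds^+|s,b_t(s)),\qquad e_t=\big\|\mathbb E[g_t\mid\mathcal F_{t-1}]-V\big\|_*.$$

Given $\mathcal F_{t-1}$, each of $f_t$ and $g_t$ has independent restrictions to the cells. Also $e_0\le B$.

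*Step 1: the input to the next backup.* Given $\mathcal F_t$, an unclipped regression with target $W_t$ equals $\bar Pg_t+\xi$, where $\xi$ is centered and bounded. By Lemma 2(c), $|\xi|\le1$ except with probability $1/K$.

For large $K$ we have $|\bar q|\le B-1$. The mean of the clipped value of $\bar q+\xi$ is thus within $C/K$ of $\bar q$. Clipping is 1-Lipschitz, so

$$|\tilde q_t-\bar q|\le|\bar P(g_t-V)|+C/K.$$

Lemma 1 with $\lambda=\bar P(\cdot|s,a)$ now gives

$$\|\tilde q_t-\bar q\|_*\le(1+C\delta)e_t+C\eta.\tag{12}$$

*Step 2: the input to the correction.* The conditional means of $f_t$ and $g_t$ differ by at most $C\delta$. For $t\ge1$ this follows from (6) and $|(P-\bar P)f_{t-1}|\le C\delta$, and for $t=0$ both functions vanish. Lemma 1 with $\lambda=(P-\bar P)(\cdot|s,a)$ gives

$$\|(P-\bar P)(f_t-V)\|_*\le C\delta(e_t+\delta)+C\eta.\tag{13}$$

*Step 3: the recursion.* We suppress the argument $(s,\cdot)$. The probe has law $\mu$, and the two estimators in the correction are independent given the probe. Lemma 3 therefore yields

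$$\mathbb E[g_{t+1}(s)\mid\mathcal F_t]=F_s(\tilde q_t)+\gamma\int w_s(\tilde q_t)\,(P-\bar P)f_t\,d\mu+O(1/K).$$

Expanding (2) around $\bar q$ gives

$$V(s)=F_s(\bar q)+\gamma\int w_s(\bar q)\,(P-\bar P)V\,d\mu+O(\delta^2).$$

Up to $O(\delta^2+1/K)$, the difference of these two expressions is

$$\big[F_s(\tilde q_t)-F_s(\bar q)\big]+\gamma\int\big(w_s(\tilde q_t)-w_s(\bar q)\big)(P-\bar P)V\,d\mu+\gamma\int w_s(\tilde q_t)(P-\bar P)(f_t-V)\,d\mu.$$

By (10), the first term has $L^p$ norm at most $\gamma e^{\kappa/p}\|\tilde q_t-\bar q\|_*$. By (11), the second has norm at most $C\delta\|\tilde q_t-\bar q\|_*$. The third is controlled by (13). Together with (12), this gives

$$e_{t+1}\le(\gamma e^{\kappa/p}+C\delta)\,e_t+C(\delta^2+\eta).$$

For large $K$, the coefficient of $e_t$ is at most $(1+\gamma)/2$. Hence $e_m\le C(\delta^2+\eta)$, and (12) and (13) finish the proof. ∎

**Lemma 5.** *In feedback model $j$, $\|\hat G(r,\ell)-G(r,\ell)\|_{L^p}\le C(\delta^j+\eta)$.*

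*Proof.* Let $P_h=\nu$ if $H$ divides $h+1$, and $P_h=P$ otherwise. Let $\bar P_h$ be the corresponding kernel of Lemma 2. Define $U_N(z,s)=\bar\ell(z)$ and

$$U_h(z,s)=\int\pi_r(da|s)\int U_{h+1}((z,s,a),s')\,P_h(ds'|s,a).$$

Then $G(r,\ell)=\int U_0(\emptyset,s)\,\nu(ds)$.

Let $u_h(z,s)$ be the average of $\Psi_h(z,\tau)$ over an $h$-path from $s$, with all batches and action draws held fixed. Let $\mathcal G_h$ be generated by the lower-level layers and the upper-level layers after $h$. Backward induction in (7) shows that $\Psi_h$ is a combination of values of $\bar\ell$ whose coefficients have absolute sum at most $C$. Given $\mathcal G_h$, the restrictions of $u_h(z,\cdot)$ to the cells are independent. Put

$$d_h=\|\mathbb E[u_h\mid\mathcal G_h]-U_h\|_*,$$

where the supremum is over both $z$ and $s$. Then $d_N=0$.

Fix $(z,s)$ and define

$$v(a)=\int u_{h+1}((z,s,a),s')\,P_h(ds'|s,a).$$

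Let $\bar v$ be the same expression with $\bar P_h$ in place of $P_h$, and let $v^*$ be the same expression with $U_{h+1}$ in place of $u_{h+1}$. Lemmas 2(b) and 1 give

$$|\bar v-v|\le C\delta,\qquad\|v-v^*\|_*\le d_{h+1}+C\eta.\tag{14}$$

Also write $\tilde w=w_s(\tilde q_m)$, $\bar w=w_s(\bar q)$, $\tilde e=(P-\bar P)f_m$ and $e=(P-\bar P)V$. Both $e$ and $\tilde e$ are bounded by $C\delta$. Lemma 4 and (11) give

$$\|\tilde w-\bar w\|_*+\|\tilde e-e\|_*\le C(\delta^2+\eta).\tag{15}$$

With all integrals taken against $\mu$, define

$$\Gamma(w,e,v)=\int wv+\mathbf 1_{\{j=2\}}\frac\gamma\beta\Big(\int wev-\int we\int wv\Big).$$

We have $U_h(z,s)=\int w_s(\bar q+e)\,v^*$. Its Taylor expansion in $e$ to order $j-1$ is

$$U_h(z,s)=\Gamma(\bar w,e,v^*)+O(\delta^j).$$

Given $\mathcal G_h$, $A$ and $A'$, the estimators in (7) are independent. By exchangeability within a batch, $Y_h(z,s,a)$ has mean $\bar v(a)$. Lemma 3 therefore gives

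$$\mathbb E[u_h(z,s)\mid\mathcal G_h]=\int\tilde wv+\mathbf 1_{\{j=2\}}\frac\gamma\beta\Big(\int\tilde w\tilde e\bar v-\int\tilde w\tilde e\int\tilde w\bar v\Big)+O(1/K).$$

Each occurrence of $\bar v$ is multiplied by $\tilde e$, so replacing $\bar v$ by $v$ costs $O(\delta^2)$. The right side then becomes $\Gamma(\tilde w,\tilde e,v)$.

On bounded arguments, $\Gamma$ is Lipschitz in $L^1(\mu)$. Thus (14) and (15) imply

$$d_h\le C(d_{h+1}+\delta^j+\eta).$$

Since $N$ is fixed, $d_0\le C(\delta^j+\eta)$. Lemma 1 gives the same bound for $\int u_0\,d\nu-G(r,\ell)$.

Averaging over the $K$ final paths adds $C\eta$ by Hoeffding's inequality. Given all episodes and action draws, the feedback errors of these $K$ terms are independent, centered and bounded. They add another $C\eta$. ∎

**Lemma 6.** *The functions $\Phi$ and $\nabla\Phi$ are $C$-Lipschitz. There is a constant $\rho\in(0,1]$ such that, for every $\phi$ and $i$, the function*

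$$\varphi_i(t)=G(r_\phi+t\,\partial_ir_\phi,\ \ell_\phi+t\,\partial_i\ell_\phi)$$

*extends holomorphically to $|t|<\rho$, is bounded there by $C$, and satisfies $\varphi_i'(0)=\partial_i\Phi(\phi)$.*

*Proof.* By (2), perturbing the reward $r$ by $u$ changes the optimal value by the fixed point $v$ of

$$\mathcal T_uv(s)=\beta\log\int e^{(u+\gamma Pv)(s,a)/\beta}\,\pi_r(da|s).$$

Choose $\vartheta\in(0,\pi/2)$ with $\cos\vartheta=(1+\gamma)/2$. A complex function $x$ with $\|x\|_\infty\le\beta\vartheta$ satisfies $\mathrm{Re}\,e^{x/\beta}\ge|e^{x/\beta}|\cos\vartheta$. On this ball, the map $x\mapsto\beta\log\int e^{x/\beta}d\pi_r$ is therefore holomorphic and $(1/\cos\vartheta)$-Lipschitz. It vanishes at $0$.

Suppose $\|u\|_\infty<\rho_0:=\beta\vartheta(1-\gamma)/2$. Then $\mathcal T_u$ maps the ball $\|v\|_\infty\le\beta\vartheta$ into itself and contracts by the factor $2\gamma/(1+\gamma)$. Its fixed point is a uniform limit of holomorphic functions of $u$, and hence is holomorphic. The identity

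$$G(r+u,\ell)=\mathbb E_{\pi_r}\Big[\ell(z,y)\prod_{(s,a)\in z}e^{(u(s,a)+\gamma Pv(s,a)-v(s))/\beta}\Big]$$

now gives a holomorphic extension of $G$, linear in $\ell$ and bounded by $C\|\ell\|_\infty$.

Cauchy's estimates bound its first two Fréchet derivatives at real rewards. The claims follow from Assumption 3 and the chain rule, with $\rho=\min\{1,\rho_0/M\}$. ∎

## D Proof of Theorem 2

The symbols $K$ and $\delta$ are defined afresh in this appendix.

**The instances.** Let $\mathcal A=\{0,1\}$ with $\mu$ uniform. Split the cube according to its first coordinate:

$$\mathcal S_0=\{s^{(1)}<\tfrac12\},\qquad\mathcal S_+=\{\tfrac12\le s^{(1)}<\tfrac34\},\qquad\mathcal S_-=\{s^{(1)}\ge\tfrac34\}.$$

For an even integer $R$, tile $\mathcal S_0$ by $K=R^D/2$ cubes of side $1/R$, called blocks. Split each block into a left and a right half.

Fix a nonzero smooth function $\psi$ with values in $[0,1]$, supported in the interior of the left half of the unit cube. Let $\psi_l$ be its rescaled copy on block $l$. Block $l$ carries parameters $u_l\in[\frac12,\frac32]$, $\xi_l\in[-1,1]$ and $\chi_l\in\{0,1\}$.

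The density of $\nu$ is $u_l$ on the left half of block $l$, $2-u_l$ on its right half, and $1$ outside $\mathcal S_0$. Every block thus has probability $1/(2K)$. With $x=\delta\sum_l\xi_l\psi_l$, set

$$P(\cdot|s,a)=\frac{1+a\,x(s)}2\,\mathrm{Unif}(\mathcal S_+)+\frac{1-a\,x(s)}2\,\mathrm{Unif}(\mathcal S_-).$$

If $\delta\le c_0R^{-\alpha}$ for a small constant $c_0$, then $x$ has Hölder norm at most $1/2$. Assumptions 1 and 2 then hold with $M=4$. The set $\mathcal S_0$ is visited only at the start of an episode.

Put $t(\phi)=\min\{1,1/\beta\}(2+\phi_1)/3$, which lies in $[c,1]$. The reward is $\pm1$ on $\mathcal S_\pm$ and $a\beta t(\phi)$ on $\mathcal S_0$. Then $V=\pm1$ on $\mathcal S_\pm$. Writing $\Lambda$ for the logistic function, the response on $\mathcal S_0$ is

$$\pi_{r_\phi}(1|s)=\Lambda\big(t(\phi)+\gamma x(s)/\beta\big).\tag{16}$$

The feedback depends only on the first pair $(s,a)$ of the tuple. It equals $\chi_l$ if $a=0$ and $s$ is in the left half of block $l$, and equals $0$ otherwise.

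Let $\Phi_0(\phi)=\mathbb E\,y$ and $T_i=\frac1K\sum_lu_l\chi_l\xi_l^i$. Taylor expansion gives, uniformly on $\Theta$,

$$\partial_1\Phi_0(\phi)=-\sum_{i=0}^jv_i\,\Lambda^{(i+1)}(t(\phi))\,\delta^i\,T_i+O(\delta^{j+1}),\tag{17}$$

where the $v_i$ are positive constants. On the range of $t$, both $\Lambda''=\Lambda'(1-2\Lambda)$ and $\Lambda'''=\Lambda'(1-6\Lambda')$ are at most $-c$.

We will choose two priors, labelled $+$ and $-$. Let $\bar\Phi$ be the average of the two prior means of $\Phi_0$, and use the known loss $\ell_\phi(z,y)=y-\bar\Phi(\phi)$. Assumption 3 holds, and $\Phi=\Phi_0-\bar\Phi$.

**Reduction to testing.** Suppose that, with probability at least $0.9$ under prior $\pm$,

$$\pm\,\partial_1\Phi\ge10\sqrt\epsilon\quad\text{throughout }\Theta.\tag{18}$$

On such an instance, any point with $\pm\phi_1\ge0$ has both projected gradient norm and optimality gap at least $10\sqrt\epsilon$. By Markov's inequality, a learner achieving (S) or (G) outputs such a point with probability at most $0.1$.

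The event $\hat\phi_1<0$ therefore has probability at least $0.8$ under prior $+$ and at most $0.2$ under prior $-$. The two laws of the learner's transcript must differ by at least $0.6$ on some event.

**The bound $c/\epsilon$.** Take $R=2$, $u_l=\chi_l=1$ and $\delta=C\sqrt\epsilon$. Under prior $\pm$, let every $\xi_l$ equal $\pm1$. The first-order version of (17) gives (18).

Feedback is the same known function under both priors, and each transition contributes at most $C\delta^2$ to the KL divergence between transcripts. Pinsker's inequality gives $n\ge c/\epsilon$. This proves the theorem when $D\le2j\alpha$.

**Priors for $D>2j\alpha$.** Let $k=\lceil\sqrt{\log(1/\epsilon)}\rceil$ and $\delta=c_0R^{-\alpha}$. Draw the parameters of the blocks independently, as follows.

Let $i$ be $\mathrm{Binomial}(k+1,\frac12)$, conditioned to be even under prior $+$ and odd under prior $-$. Set

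$$u=u^{(i)}:=\frac12+\frac i{k+1},\qquad\xi=\frac1{2u}.$$

If $j=2$, set $\chi=1$. If $j=1$, let $\chi$ be Bernoulli with mean $1/(2u)$.

For any function $g$,

$$\mathbb E_+g(u)-\mathbb E_-g(u)=2^{-k}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}ig(u^{(i)}).\tag{19}$$

This finite difference vanishes for polynomials of degree at most $k$. For $g(u)=1/u$, it equals

$$2^{-k}\,\frac{(k+1)!}{(k+1)^{k+1}\prod_iu^{(i)}}\ \ge\ 2^{-k}e^{-k-1}\ \ge\ 6^{-k-1}.$$

Here $\prod_iu^{(i)}\le1$ because the nodes have arithmetic mean $1$.

In both feedback models, $T_i$ has the same mean under the two priors for $i<j$, while $\mathbb E_\pm T_j=\mathbb E_\pm[1/(4u)]$. By Chebyshev's inequality and (17), with probability at least $0.9$ under prior $\pm$,

$$\pm\,\partial_1\Phi\ge c_26^{-k}\delta^j-C(K^{-1/2}+\delta^{j+1})\quad\text{throughout }\Theta,$$

for a constant $c_2>0$.

Let $R$ be the largest even integer for which $c_26^{-k}\delta^j\ge20\sqrt\epsilon$. Then

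$$\delta=\epsilon^{1/(2j)+o(1)},\qquad K=\epsilon^{-D/(2j\alpha)}e^{-O(k)}.$$

Since $D>2j\alpha$, both $K^{-1/2}$ and $\delta^{j+1}$ are $o(\sqrt\epsilon)$. Hence (18) holds.

**Indistinguishability.** If $j=2$, feedback is a known function and carries no information. If $j=1$, reveal $\chi_l$ whenever the learner plays action $0$ in the left half of block $l$. This determines all the feedback that it could obtain on executed segments.

For any adaptive learner, the density of a transcript is a parameter-free factor times one factor for each episode starting in $\mathcal S_0$. Up to constants, an episode starting at $s$ in block $l$ contributes as follows.

| Episode | Factor |
|---|---|
| right half | $2-u_l$ |
| left half, no action | $u_l$ |
| left half, action $1$, successor in $\mathcal S_\pm$ | $u_l(1\pm\delta\xi_l\psi_l(s))=u_l\pm\delta\psi_l(s)/2$ |
| left half, action $0$ | $u_l$, times the indicator of the revealed value of $\chi_l$ if $j=1$ |

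When $\chi_l$ has been revealed, averaging over it multiplies the product by $1/(2u_l)$ or $1-1/(2u_l)$. In that case the product already contains a factor $u_l$. The contribution of a block visited at most $k$ times is therefore always a polynomial in $u_l$ of degree at most $k$.

By (19) and independence across blocks, the two transcript laws coincide on the event that no block is visited more than $k$ times. Under either prior, the complement of this event has probability at most

$$K\binom n{k+1}(2K)^{-k-1}\le\frac{n^{k+1}}{K^k}.$$

This quantity must be at least $0.6$. Since $K^{1/(k+1)}=e^{O(k)}$, we conclude that

$$n\ge0.6\,K^{1-1/(k+1)}\ge\epsilon^{-D/(2j\alpha)}e^{-C\sqrt{\log(1/\epsilon)}}.\qquad∎$$

## E Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** We apply Assouad's method to the instances of Appendix D. Take $\phi=0$, $u_l=\chi_l=1$ and $\delta=c_0R^{-\alpha}$, and let the $\xi_l$ be independent uniform signs.

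The value of any policy $\hat\pi$ is at most the value of using it for one step and acting optimally afterwards. By (2) and Pinsker's inequality,

$$J(r,\pi_r)-J(r,\hat\pi)\ge\beta\int\mathrm{KL}\big(\hat\pi(\cdot|s)\,\|\,\pi_r(\cdot|s)\big)\,ds\ge2\beta\int_{\mathcal S_0}\big(\hat\pi(1|s)-\pi_r(1|s)\big)^2ds.$$

Fix all signs except $\xi_l$. By (16), the two possible functions $\pi_r(1|\cdot)$ have squared $L^2$ distance at least $c\delta^2/K$ on block $l$. The expected number of visits to this block is at most $n/(2K)$, so the two transcript laws have KL divergence at most $Cn\delta^2/K$.

If $n\le cK/\delta^2$, every test for $\xi_l$ has average error probability at least $1/4$. Apply this to the test that selects the candidate closer to $\hat\pi$ on block $l$. The expected squared error on that block is then at least $c\delta^2/K$.

Summing over blocks gives an expected gap of at least $c\delta^2$. Choose the largest even $R$ for which this exceeds $\epsilon$. Then $K/\delta^2\ge c\,\epsilon^{-1-D/(2\alpha)}$, which proves the theorem. ∎

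**Proof of Corollary 1.** Identify the states with $S$ equal intervals of $[0,1]$. Each time a state is observed, the learner draws an independent uniform point of its interval. Assumption 2 holds for the resulting process.

Take $K$ to be a multiple of $S$, and use constant polynomials in (4). Each $Pf(\cdot,a)$ is constant on every cell, so $\bar P=P$. Assumption 1 was used only in Lemma 2(b), which now holds with $\delta=K^{-1/2}$. The proof of Theorem 1 gives (9) with $\theta_j$ replaced by $1$, so $K=\tilde O(S+\epsilon^{-1})$ suffices.

For the lower bound, let $\mathcal S_0$, $\mathcal S_+$ and $\mathcal S_-$ contain $S/2$, $S/4$ and $S/4$ states. Repeat the proof of Theorem 3 with one block for each state of $\mathcal S_0$, with $\psi_l$ the indicator of that state, and with $\delta=C\sqrt\epsilon$. This gives $n\ge cS/\epsilon$. ∎
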